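\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Eb}{\bar{\mathbb{E}}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\Cf}{\mathcal{C}}
\newcommand{\Se}{\Sigma_{\mathrm{e}}}
\newcommand{\NY}{{n_{\mathrm{y}}}}
\newcommand{\NP}{{n_{\mathrm{p}}}}
\newcommand{\NB}{{n_{\mathrm{b}}}}
\newcommand{\NC}{{n_{\mathrm{c}}}}
\newcommand{\NBh}{{\hat n_{\mathrm{b}}}}
\newcommand{\NCh}{{\hat n_{\mathrm{c}}}}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}

\title{\LARGE\bf A Short Proof of Uniqueness of the Stationary Point in\\ LPV-MAX Identification with I.I.D.\ Scheduling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we give a short proof of a theorem of Cox and T\'oth on linear parameter-varying moving average models with exogenous inputs: the true parameter is the only stationary point of the asymptotic $\ell_2$ prediction error loss. The system is assumed to lie in the model set. The scheduling signal is i.i.d.\ and independent of the noise, the input is uncorrelated with the noise given the scheduling, and the regressors are persistently exciting. For regularity, input and scheduling have bounded fourth moments and the loss is bounded near the true parameter. We collect all parameters of the noise model in the gain of one fixed, observable state-space representation. Expanding a single square then gives an exact formula for the difference between the losses of two gains, which yields both the gradient and global optimality. This replaces the correlation expansions and the non-cancellation argument of the original proof.
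\end{abstract}

\section{Introduction}

A \emph{linear parameter-varying} (LPV) state-space model in innovation form, with affine dependence on the scheduling signal, can be identified by estimating its impulse response and then realizing the estimate~\cite{CT16,CT21}. The truncated impulse response is a \emph{moving average with exogenous inputs} (MAX) system
\begin{multline}\label{eq:sys}
y(t)=\sum_{k=0}^{\NB}\ \sum_{\#\eta=k+1} g_\eta\, p_\eta(t)\,u(t-k)\\
+e(t)+\sum_{k=1}^{\NC}\ \sum_{\#\eta=k+1} h_\eta\, p_\eta(t)\,e(t-k),
\end{multline}
with $\NB,\NC\ge1$. Here $u$ is the input, $y(t)\in\mathbb{R}^{\NY}$ is the output, $p(t)\in\mathbb{R}^{\NP}$ is the scheduling signal, and $e$ is zero-mean i.i.d.\ noise with covariance $\Se\succ0$. The index $\eta=\eta_1\cdots\eta_l$ is a string of length $\#\eta=l$ over $\{0,\ldots,\NP\}$, and
\[
p_\eta(t)=p_{\eta_1}(t)\,p_{\eta_2}(t-1)\cdots p_{\eta_l}(t-l+1),\quad p_0\equiv1.
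\]
The constant matrices $g_\eta,h_\eta$ are the \emph{sub-Markov parameters}.

The prediction error loss is in general not convex in these parameters. Nevertheless, the main theorem of Cox and T\'oth~\cite[Thm.~5]{CT16} states that, for white scheduling, the asymptotic loss has just one stationary point.\footnote{For this fact, \cite{CT21} also refers to \cite[Thm.~5.5]{Cox18}. We have not consulted that thesis, and our comparisons are with~\cite{CT16}.} Their proof expands the correlations of the prediction error in the coefficients of the inverse noise filter and inserts them in the stationarity equations. It then asserts that the terms of the resulting double series cannot cancel. This step is sketched for the scheduling-independent parameters and omitted for the others.

Related uniqueness results fall into three groups:
i)~results for \emph{linear time-invariant} (LTI) ARMA and multivariable moving average models~\cite{AS74,SS82};
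ii)~results on tuning the gain of an LTI Kalman filter~\cite{TTM22,BO25,SD26}; and
iii)~results on linear quadratic control, where formulas for the difference of two costs go back to policy iteration~\cite{Hewer71} and underlie the analysis of gradient methods, without~\cite{FGKM18} and with~\cite{GES19} multiplicative noise.
The closest to our argument is the LTI result of Simpson and Diehl~\cite[Thm.~2]{SD26}. They differentiate a Lyapunov equation, use observability, and then iterate a second matrix equation.

In this paper, we observe that the LPV noise model is a freely parametrized gain in a fixed, observable representation whose matrices at time $t$ depend on $p(t)$ alone. For i.i.d.\ scheduling, these matrices are independent of the current state. One cost difference identity then treats all noise parameters at once, with no correlation sequence to compute and no matrix equation to differentiate. The identity is a filtering counterpart of those in~\cite{FGKM18,GES19}. Our descent direction is the analogue of the one in~\cite{SD26}, and treating the linear parameters first is also sketched in~\cite[Sec.~6]{SD26}. Our contribution is the reduction and the complete proof that it gives. No result of these works is used.

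Section~\ref{sec:real} gives the representation and Section~\ref{sec:ident} proves the theorem. Section~\ref{sec:ass} compares our assumptions with the wording of~\cite{CT16}, and Section~\ref{sec:concl} concludes. The Appendix shows that every model with finite loss has a stable predictor, a property that~\cite{CT16} uses tacitly.

\section{Representation of the Noise Filter}\label{sec:real}

As in~\cite{CT21}, filters start from rest: $u$ and $e$ are set to zero for $t<0$. Write
\[
\psi_t=[\,1\ \ p(t)^\top]^\top,\qquad \Psi_t=\psi_t\otimes I_{\NY}.
\]
Consider a noise filter of order $\NCh$ with sub-Markov parameters $\hat h_\eta$. Arrange them in the \emph{gain} $K$, whose block in row $\eta$ and column $i$ is $\hat h_{\eta i}$, for $1\le\#\eta\le\NCh$ and $0\le i\le\NP$. Each parameter occurs exactly once, so $K$ is an arbitrary matrix of its size. With $K_\eta$ denoting block row $\eta$, the filter is
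\begin{equation}\label{eq:CK}
(\Cf_Kv)(t)=v(t)+\sum_{k=1}^{\NCh}\sum_{\#\eta=k}p_\eta(t)K_\eta\Psi_{t-k}v(t-k).
\end{equation}
It is monic, so $\Cf_K^{-1}$ is defined by recursion for every $K$.

We use a shift realization, of the kind familiar from formal power series~\cite{Fliess74}. The state $\xi$ has one block $\xi_\eta\in\mathbb{R}^{\NY}$ for each string with $1\le\#\eta\le\NCh$. Set $\xi_\eta=0$ for longer strings and define
\[
H_t\xi=\sum_{i=0}^{\NP}p_i(t)\xi_i,\qquad
(A_t\xi)_\eta=\sum_{i=0}^{\NP}p_i(t)\xi_{\eta i}.
\]
These matrices do not depend on $K$. By induction on $k\ge1$,
\begin{equation}\label{eq:shift}
H_tA_{t-1}\cdots A_{t-k+1}\,\xi=\sum_{\#\eta=k}p_\eta(t)\xi_\eta .
\end{equation}

\begin{lem}\label{lem:real}
For any gains $K$ and $L$, the signal $v=\Cf_K^{-1}\Cf_Le$ is generated from $x(0)=0$ by
\begin{subequations}\label{eq:ss}
\begin{align}
x(t+1)&=A_tx(t)+L\Psi_te(t)-K\Psi_tv(t),\label{eq:ssx}\\
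v(t)&=H_tx(t)+e(t).\label{eq:ssv}
\end{align}
\end{subequations}
\end{lem}
\begin{proof}
Solve~\eqref{eq:ssx} for $x(t)$ and apply~\eqref{eq:shift}. By~\eqref{eq:CK}, $H_tx(t)$ is the value of $(\Cf_Le-e)-(\Cf_Kv-v)$ at time $t$. Hence~\eqref{eq:ssv} says that $\Cf_Kv=\Cf_Le$.
\end{proof}

Eliminating $v$ from~\eqref{eq:ssx} gives
\begin{equation}\label{eq:closed}
x(t+1)=F_tx(t)+(L-K)\Psi_te(t),
\end{equation}
where $F_t=A_t-K\Psi_tH_t$. We also write $\Phi_j=F_{j-1}\cdots F_0$, with $\Phi_0=I$, and $M_j=H_j\Phi_j$.

\section{Identification of the MAX Model}\label{sec:ident}

\subsection{Problem setting}

The model has the form~\eqref{eq:sys} with orders $\NBh\ge\NB$ and $\NCh\ge\NC$. Stack the regressors $p_\eta(t)u(t-k)$, for $0\le k\le\NBh$ and $\#\eta=k+1$, in a vector $\varphi(t)$, and collect their coefficients in a matrix $b$. The prediction error $\varepsilon$ of $\theta=(b,K)$ is defined by
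\begin{equation}\label{eq:model}
y=b\varphi+\Cf_K\varepsilon .
\end{equation}
The true parameter $\theta_*=(b_*,K_*)$ consists of the $g_\eta,h_\eta$ of~\eqref{eq:sys}, padded with zeros. The asymptotic loss is
\[
V_\infty(\theta)=\Eb|\varepsilon|^2\in[0,\infty],\quad
\Eb f=\limsup_{N\to\infty}\frac1N\sum_{t=1}^N\E f(t).
\]
This is the loss of~\cite{CT16}, where the limit is taken to exist. A \emph{stationary point} is a point at which $V_\infty$ is finite and has zero gradient. We write $|\xi|_Q^2=\xi^\top Q\xi$, and $\|\cdot\|$ is the Frobenius norm.

\subsection{Global minimum}

We start with two assumptions.
\begin{itemize}
\item[\textbf{A1}] Given the scheduling signal, $u$ is uncorrelated with $e$, i.e., $\E\{u(s)e(t)^\top\mid p\}=0$ for all $s,t$.
\item[\textbf{A2}] The process $p$ is i.i.d., is independent of $e$, has finite fourth moments, and $\Lambda=\E\{\psi_t\psi_t^\top\}\succ0$.
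\end{itemize}
Under A2, the vectors $x(t)$, $p(t)$ and $e(t)$ in~\eqref{eq:ss} are mutually independent, and $\Psi_te(t)$ has covariance $S=\Lambda\otimes\Se\succ0$. By~\eqref{eq:closed},
\[
v(t)=e(t)+\sum_{s=0}^{t-1}H_tF_{t-1}\cdots F_{s+1}(L-K)\Psi_se(s).
\]
The terms are uncorrelated. The product $H_tF_{t-1}\cdots F_{s+1}$ is independent of $\Psi_se(s)$ and is distributed as $M_{t-1-s}$. Hence $\E|v(t)|^2$ increases to
\begin{equation}\label{eq:J}
J(K,L)=\Tr\Se+\sum_{j=0}^\infty\E\|M_j(L-K)S^{1/2}\|^2 .
\end{equation}

\begin{thm}\label{thm:min}
Under A1 and A2,
\begin{equation}\label{eq:split}
V_\infty(b,K)=V_1(b,K)+V_2(K),
\end{equation}
where $V_1(b,K)=\Eb|\Cf_K^{-1}(b_*-b)\varphi|^2$ and $V_2(K)=J(K,K_*)$. In particular, $V_\infty(\theta)\ge\Tr\Se=V_\infty(\theta_*)$ for all $\theta$.
\end{thm}
\begin{proof}
We have $\varepsilon=\Cf_K^{-1}(b_*-b)\varphi+\Cf_K^{-1}\Cf_{K_*}e$. Given $p$, the two terms are finite linear combinations of samples of $u$ and of $e$, respectively. By A1, their mean squares add. The last claim follows from~\eqref{eq:J}.
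\end{proof}

\subsection{Stationary point}

Uniqueness also needs excitation and regularity.
\begin{itemize}
\item[\textbf{A3}] The regressors are persistently exciting, i.e., $\Eb|a^\top\varphi|^2>0$ for every vector $a\ne0$.
\item[\textbf{A4}] $\sup_t\E|u(t)|^4<\infty$, and $V_\infty$ is bounded near $\theta_*$.
\end{itemize}
Call a gain $K$ \emph{stable} if its observability Gramian
\[
Q_K=\sum_{j=0}^\infty\E\{M_j^\top M_j\}
\]
converges. In that case, \eqref{eq:J} gives
\begin{equation}\label{eq:V2}
V_2(K)=\Tr\Se+\E|(K_*-K)\Psi_te(t)|^2_{Q_K}.
\end{equation}
Define the linear map $T_K(X)=\E\{F_0^\top XF_0\}$ on symmetric matrices. The Gramian has the usual properties.

\begin{lem}\label{lem:gram}
Under A2, a gain $K$ is stable if and only if the spectral radius $\rho(T_K)$ is less than one. The stable gains form an open set, on which $Q_K$ is continuous, is positive definite, and satisfies
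\begin{equation}\label{eq:lyap}
Q_K=\E\{H_0^\top H_0\}+T_K(Q_K).
\end{equation}
\end{lem}
\begin{proof}
By independence, $T_K^j(X)=\E\{\Phi_j^\top X\Phi_j\}$. So $Q_K=\sum_jT_K^j(\E\{H_0^\top H_0\})$, which gives~\eqref{eq:lyap}. On the open set where $\rho(T_K)<1$, this series converges to the continuous function $(I-T_K)^{-1}(\E\{H_0^\top H_0\})$.

Now let $K$ be stable and $Q_K\xi=0$. Then $M_j\xi=0$ almost surely for all $j$. Since $\Phi_{j+1}\xi=A_j\Phi_j\xi-K\Psi_jM_j\xi$, it follows that $\Phi_j\xi=A_{j-1}\cdots A_0\xi$. By~\eqref{eq:shift},
\[
0=M_{k-1}\xi=\sum_{\#\eta=k}p_\eta(k-1)\xi_\eta,\qquad 1\le k\le\NCh .
\]
The monomials in this sum have the Gram matrix $\Lambda^{\otimes k}\succ0$, so $\xi=0$. Hence $Q_K\succ0$.

Finally, $T_K^j(Q_K)$ is a tail of the series and tends to zero. The map $T_K$ preserves the semidefinite order, and every symmetric matrix lies between $-cQ_K$ and $cQ_K$ for some $c$. Therefore $T_K^j\to0$, i.e., $\rho(T_K)<1$.
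\end{proof}

The next lemma can be skipped if, as is customary, the true predictor and the candidate predictors are assumed stable from the outset.

\begin{lem}\label{lem:dom}
If A2 holds and $V_2$ is finite near $K_*$, then every $K$ with $V_2(K)<\infty$ is stable. In particular, $K_*$ is stable.
\end{lem}
\begin{proof}
This is deferred to the Appendix.
\end{proof}

We come to the key identity. Fix a stable gain $K$, let $x,v$ solve~\eqref{eq:ss} with $L=K_*$, and put $z(t)=\Psi_tv(t)$. The covariance of $x(t)$ converges, by~\eqref{eq:closed} and the geometric decay of $\E\|\Phi_j\|^2=\Tr T_K^j(I)$. Both $x(t+1)$ and $z(t)$ are linear in $(x(t),e(t))$, with coefficients of degree at most two in $p(t)$. Hence the limits
\[
G=\lim_{t\to\infty}\E\{x(t+1)z(t)^\top\},\quad
R=\lim_{t\to\infty}\E\{z(t)z(t)^\top\}
\]
exist. Moreover $R\succeq S\succ0$, because $z(t)$ is the sum of the uncorrelated terms $\Psi_te(t)$ and $\Psi_tH_tx(t)$.

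\begin{lem}\label{lem:diff}
Under A2, if $K$ and $K'=K+\Delta$ are stable, then
\begin{multline}\label{eq:diff}
V_2(K')-V_2(K)\\
=\Tr(\Delta^\top Q_{K'}\Delta R)-2\Tr(\Delta^\top Q_{K'}G).
\end{multline}
\end{lem}
\begin{proof}
Let $Q=Q_{K'}$ and $F'_t=A_t-K'\Psi_tH_t$. By~\eqref{eq:ss},
\[
x(t+1)-\Delta z(t)=F'_tx(t)+(K_*-K')\Psi_te(t).
\]
The two terms on the right are uncorrelated, and $x(t)$ is independent of $p(t)$. Applying~\eqref{eq:lyap} and~\eqref{eq:V2} for $K'$ gives
\begin{align*}
\E|x(t+1)&-\Delta z(t)|_Q^2\\
&=\E|x(t)|_Q^2-\E|H_tx(t)|^2+V_2(K')-\Tr\Se\\
&=\E|x(t)|_Q^2-\E|v(t)|^2+V_2(K').
\end{align*}
Expand the square on the left and let $t\to\infty$. The terms $\E|x(t+1)|_Q^2$ and $\E|x(t)|_Q^2$ have the same limit, and $\E|v(t)|^2\to V_2(K)$. What remains is~\eqref{eq:diff}.
\end{proof}

\begin{thm}[{\cite[Thm.~5]{CT16}}]\label{thm:main}
Consider the system~\eqref{eq:sys} and the model~\eqref{eq:model} with $\NBh\ge\NB$ and $\NCh\ge\NC$. Under A1--A4, the global minimum $\Tr\Se$ of $V_\infty$ is attained at $\theta_*$, and $\theta_*$ is the only stationary point. At every other $\theta$ with $V_\infty(\theta)<\infty$, some directional derivative is strictly negative.
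\end{thm}
\begin{proof}
Minimality is Theorem~\ref{thm:min}. Since $V_2\le V_\infty$, Lemma~\ref{lem:dom} applies by A4. Near $\theta_*$, \eqref{eq:V2} gives $V_2=\Tr\Se+O(\|K-K_*\|^2)$. Also $V_1=O(\|b-b_*\|^2)$, as $V_1$ is bounded there and homogeneous of degree two in $b-b_*$. So $\theta_*$ is stationary. Now let $\theta=(b,K)\ne\theta_*$ have finite loss.

\emph{Case $b=b_*$.} Here $V_\infty(b_*,\cdot)=V_2$, and $K\ne K_*$ are both stable. If $G=0$, then~\eqref{eq:diff} with $K'=K_*$ gives $V_2(K_*)>V_2(K)$, which contradicts minimality. So $G\ne0$. Taking $\Delta=sG$ in~\eqref{eq:diff} and using Lemma~\ref{lem:gram},
\[
\frac{d}{ds}V_2(K+sG)\Big|_{s=0}=-2\Tr(G^\top Q_KG)<0 .
\]

\emph{Case $b\ne b_*$.} By~\eqref{eq:split},
\[
V_\infty(b+s(b_*-b),K)=(1-s)^2V_1(b,K)+V_2(K),
\]
so it suffices to show that $V_1(b,K)>0$. Put $r=(b_*-b)\varphi$ and $w=\Cf_K^{-1}r$, and suppose that $\Eb|w|^2=0$. Let $\chi(t)$ be the indicator of the event that $|p(t-k)|\le m$ for $0\le k\le\NCh$. On this event the coefficients in $r(t)=(\Cf_Kw)(t)$ are bounded, so $\Eb\{\chi|r|^2\}=0$. Moreover,
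\[
|r(t)|^2\le\|b_*-b\|^2\,\Pi_t\sum_{k=0}^{\NBh}|u(t-k)|^2,
\]
where $\Pi_t=\prod_{k=0}^{\NBh}|\psi_{t-k}|^2$. The Cauchy--Schwarz inequality, A4 and the stationarity of $p$ give
\[
\Eb|r|^2=\Eb\{(1-\chi)|r|^2\}\le c\,\big(\E\{(1-\chi(0))\Pi_0^2\}\big)^{1/2},
\]
with $c$ independent of $m$. Since $\E\Pi_0^2<\infty$ by A2, letting $m\to\infty$ gives $\Eb|r|^2=0$. This contradicts A3.
\end{proof}

\section{Assumptions and Examples}\label{sec:ass}

If $p$ is independent of $(u,e)$ and white noise means i.i.d.\ noise, then the hypotheses and standing regularity conditions of~\cite{CT16} imply A1--A4. Theorem~\ref{thm:main} also allows $u$ to depend on $p$. In that case, A1 and A3 are the properties that the proof in~\cite{CT16} uses, and its literal wording would not suffice. We check these claims in turn. In the examples, $\NY=\NP=1$.

\emph{A1.} In~\cite{CT16}, the conditioning on $p$ is not written. It makes no difference if $p$ is independent of $(u,e)$, but it is needed otherwise. Let $p$ consist of i.i.d.\ symmetric signs and let $u=pe+d$, with $d$ independent Gaussian white noise. Then $u$ is uncorrelated with $e$. However, the regressor $pu=e+pd$ helps to predict the current noise sample, so the loss takes values below $\Se$.

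\emph{A2.} In~\cite{CT16}, $p$ is stationary, with mutually independent, zero-mean, white components and moments up to order $6+\NCh$. We need only fourth moments and $\Lambda\succ0$. Whiteness cannot be read as mere absence of correlation. Take i.i.d.\ symmetric signs and set every third sample to zero, with a uniformly random phase. This process is stationary and uncorrelated, and an independent white input is exciting for $\NBh=1$. Yet $p(t)p(t-1)p(t-2)=0$, so for $\NCh=2$ the loss does not depend on $\hat h_{111}$.

\emph{A3.} In~\cite{CT16}, the signal $\tilde u(t)=\psi_{t-\NBh}\otimes\cdots\otimes\psi_t\otimes u(t)$ is persistently exciting of an order that is at least $\NBh+1$. As $u$ is part of $\tilde u$, the stack $U(t)$ of $u(t),\ldots,u(t-\NBh)$ then has an averaged second moment matrix $R_U\succ0$. The vector $\varphi(t)$ is part of $\psi_t\otimes\cdots\otimes\psi_{t-\NBh}\otimes U(t)$. If $u$ is independent of $p$, the averaged second moment matrix of this product is $\Lambda^{\otimes(\NBh+1)}\otimes R_U\succ0$, so A3 holds.

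If $u$ depends on $p$, then $\tilde u(t)$ should be formed with $\psi_t,\ldots,\psi_{t+\NBh}$. The entries of $\varphi(t)$ are then distinct entries of $\tilde u(t),\ldots,\tilde u(t-\NBh)$, and A3 follows again. To see that the change is needed, let $p$ and $u_1$ be independent Gaussian white noises and let $u_2(t)=p(t)u_1(t-1)$. The entries of the original $\tilde u$ and of its shifts are distinct monomials, so it is exciting of every order. Still, two entries of $\varphi$ coincide.

\emph{A4.} Bounded fourth moments belong to the regularity conditions~\cite[Ch.~8]{Ljung99} that~\cite{CT16} invokes for convergence of the sample loss. Boundedness near $\theta_*$ is necessary for $V_\infty$ to be differentiable at $\theta_*$, so the statement in~\cite{CT16} presupposes it. It holds if the true noise filter has a mean-square stable inverse and $u$ is bounded or independent of $p$; see the Appendix. It excludes, e.g., $y(t)=e(t)+2e(t-1)$, where $e$ is not the innovation of $y$.

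\section{Conclusions}\label{sec:concl}

In this paper, the noise parameters of an LPV-MAX model have been arranged as the gain of a fixed, observable representation. Under A1--A4, uniqueness of the stationary point then follows from the identity~\eqref{eq:diff} and from the quadratic dependence of the loss on the process parameters. The result concerns the asymptotic loss under i.i.d.\ scheduling. It makes no claim about finite data records or about the convergence of a particular algorithm.

\section*{Appendix: Proof of Lemma~\ref{lem:dom}}

First, we show that
\begin{equation}\label{eq:step}
L\text{ stable and }J(K,L)<\infty\ \Longrightarrow\ K\text{ stable}.
\end{equation}
Let primes mark the matrices formed with $L$ in place of $K$. Since $F_s-F'_s=(L-K)\Psi_sH_s$, telescoping gives
\[
M_j=M'_j+\sum_{s=0}^{j-1}\big[H_jF_{j-1}\cdots F_{s+1}(L-K)\big]\big[\Psi_sH_s\Phi'_s\big].
\]
The two brackets are independent. With $\|X\|_{L^2}^2=\E\|X\|^2$, it follows that
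\[
\|M_j\|_{L^2}\le\|M'_j\|_{L^2}+\sum_{s=0}^{j-1}\alpha_{j-1-s}\beta_s,
\]
where $\alpha_i=\|M_i(L-K)\|_{L^2}$ and $\beta_s=\|\Psi_0H_0\|_{L^2}\|\Phi'_s\|_{L^2}$. The sequence $\alpha$ is square summable by~\eqref{eq:J} and $S\succ0$, and $\beta$ decays geometrically by Lemma~\ref{lem:gram}. Their convolution is therefore square summable, as is $\|M'_j\|_{L^2}$. This proves~\eqref{eq:step}.

Second, we show that $K_*$ is stable; the lemma then follows from~\eqref{eq:step} with $L=K_*$. Let $K^{(\mu)}$ be $K_*$ with block row $\eta$ multiplied by $\mu^{\#\eta}$. By hypothesis, $J(K^{(\lambda)},K^{(1)})<\infty$ for some $\lambda>1$. Multiplying the lag-$k$ coefficient of a filter by $\mu^k$, for all $k$, amounts to rescaling its input and output by $\mu^t$. This operation thus respects products and inverses, and~\eqref{eq:J} gives
\[
J(K^{(\lambda\mu)},K^{(\mu)})\le J(K^{(\lambda)},K^{(1)})<\infty,\quad 0<\mu\le1 .
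\]
The zero gain is stable, since its $M_j$ vanish for $j\ge\NCh$ by~\eqref{eq:shift}. By openness, $K^{(\mu)}$ is stable for $\mu=\lambda^{-i}$ with $i$ large. Applying~\eqref{eq:step} $i$ times shows that $K^{(1)}=K_*$ is stable. \hfill$\blacksquare$

\emph{Remark on A4.} Assume A1, A2 and bounded fourth moments of $u$. Suppose that $\Cf_{K_*}^{-1}$ is mean-square stable, i.e., $J(K_*,0)<\infty$. Then $K_*$ is stable by~\eqref{eq:step}, so $V_2$ is bounded near $K_*$. By Lemma~\ref{lem:real} with $L=0$, the lag-$k$ coefficient of $\Cf_K^{-1}$ is $-H_tF_{t-1}\cdots F_{t-k+1}K\Psi_{t-k}$ for $k\ge1$. The factor in front of $\Psi_{t-k}$ decays geometrically in $L^2$, uniformly for $K$ near $K_*$. If $u$ is bounded or independent of $p$, then $\|\Psi_{t-k}\|\,|\varphi(t-k)|$ is dominated by a variable that is independent of this factor and bounded in $L^2$. Summing over $k$ shows that $V_1$ is bounded near $\theta_*$ as well.

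\end{document}
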